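\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Problem}[Theorem]{Problem}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\U}{\mathcal{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ee}{\mathbf{e}}

\title{The Price of Active Constraints in\\ Controller and Observer Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model Predictive Control (MPC) and Moving Horizon Estimation (MHE) can be tuned to reproduce a given linear design as long as no constraint is active. For linear systems, we determine how much worst-case $\ell_2$ performance they can lose under convex constraints. For every stable observer with $\mathcal H_\infty$ norm below $\gamma$, we construct matching weights such that MHE with a filtering prior and a window of at most $N$ samples, advanced every $s$ samples ($s$ dividing $N$), has gain at most $\gamma\sqrt{N/s}\,(\pi^{-1}\ln s+2.75)$ for all convex constraints. In the worst case over plants, no matching weights improve this order. The usual sliding window therefore loses a factor of order $\sqrt N$, whereas a window advanced by half its length loses only order $\ln N$. For control over $T$ steps, with bounded or symmetric convex input constraints containing zero and unrestricted disturbances, we prove that nominal linear-quadratic MPC which predicts to the final time is within a factor $(1/\pi+o(1))\ln T$ of the best causal nonlinear policy. The constant $1/\pi$ is optimal. For matched infinite-horizon MPC of a stable plant with bounded inputs, $T$ is replaced by the half-life of the plant.
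\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) and Moving Horizon Estimation (MHE) handle constraints by solving an optimization problem at each sample. With linear models, quadratic costs and polyhedral constraints, this problem is a convex quadratic program (QP). Minimax formulations guarantee a level of disturbance attenuation~\cite{Mayne2006,Goulart2009,Tirado2018}, but they are in general more expensive, and the nominal QP remains the common choice.

Controller matching~\cite{DiCairano2010,Tran2015} offers a way to make the QP robust. One designs a linear law, for instance by $\mathcal H_\infty$ methods, and then computes a cost for which that law is optimal. Zanon and Bemporad~\cite{ZB} showed that such a positive-definite cost exists for every stabilizing gain and for every stable observer. They proposed, in particular, to replace minimax MHE by a QP matched to an $\mathcal H_\infty$ observer. The match, however, is exact only while the constraints are inactive. It leaves open what remains of the $\mathcal H_\infty$ bound in the very situations for which the optimizer was introduced.

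Existing analyses give stability or finite gains. Nominal stability of constrained linear MHE is proven in~\cite{Rao2001}, and the estimator of~\cite{Gharbi} inherits the stability of a Luenberger observer. In~\cite{Schiller2023}, error bounds are derived for nonlinear MHE with a discounted cost and a sufficiently long window. The $\ell_2$ gain which they imply depends on a detectability certificate and on a contraction rate. For MPC, robustness under convex constraints is established in~\cite{Grimm2004}, and bounds linear in the disturbance energy are obtained in~\cite{Kohler2026}. Sharp $\mathcal H_\infty$ bounds for least squares are known for the unconstrained estimation of a signal in additive noise~\cite{Hassibi2001}. We are not aware of a sharp comparison between a constrained least-squares design and either its linear baseline or the minimax optimum.

This paper provides such comparisons for linear systems, with factors which depend neither on the dimensions nor on the shape of the convex constraints. For estimation, we show that matching alone guarantees nothing, and that two additional linear matrix inequalities (LMIs) on the weights repair this. The $\mathcal H_\infty$ bound of the observer then survives up to a factor $\sqrt2$ for the one-step estimator of~\cite{ZB}, and up to a logarithm of the observer's half-life for full-information estimation. For a window of $N$ samples with filtering prior, advanced every $s$ samples, the worst-case factor under the best matching weights is of exact order $\sqrt{N/s}\,\ln(s+1)$.

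For control over $T$ steps, we show that least-squares estimation followed by nominal MPC is minimax optimal up to a factor $(1/\pi+o(1))\ln T$, and that $1/\pi$ cannot be lowered. This holds for unrestricted disturbances and for bounded or symmetric convex input constraints containing zero. The control results require a prediction horizon which extends to the final time or to infinity, and they do not cover hard state constraints. Gains are global, so that with bounded inputs the minimax gain is the open-loop one.

The logarithm is the classical one of triangular truncation~\cite{Kwapien1970,Angelos1992,Mathias1993} and of the Rademacher--Menshov inequality~\cite{Chobanyan2006}. Without constraints, successive least-squares corrections are orthogonal, and that theory applies. Convex constraints destroy orthogonality. Our main tool states that the weaker property which they leave intact yields the same inequality with exactly the same constant.

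Section~\ref{sec:form} states the problem, and Section~\ref{sec:finite} develops the basic inequalities and the finite-horizon result. Matched MPC is treated in Section~\ref{sec:mpc} and matched MHE in Section~\ref{sec:mhe}. The examples of Section~\ref{sec:ex} supply the lower bounds, and Section~\ref{sec:concl} closes the paper.

\section{Problem Formulation}\label{sec:form}
We study the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,
\end{equation}
with disturbance $d_t=(w_t,v_t)$. We write $|x|_P^2=x^\top Px$ and use the same notation for sequences, so that $|d|_W^2=\sum_t|d_t|_W^2$. Operator norms are denoted by $\|\cdot\|$, and the sum of the singular values by $\|\cdot\|_*$.

The baseline controller is $u=-Kx$, with $A-BK$ Schur. The matching costs of~\cite{ZB} have the form
\begin{equation}\label{eq:cost}
\ell(x,u)=|u+Kx|_\Gamma^2+|x|_{P_c}^2-|Ax+Bu|_{P_c}^2,\quad \Gamma\succ0 .
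\end{equation}
Along a predicted trajectory converging to zero, the last two terms sum to a constant. Matched MPC thus minimizes the predicted energy of $\Gamma^{1/2}(u+Kx)$.

The baseline observer is $\hat x_{t+1}=A\hat x_t+Bu_t+L(y_t-C\hat x_t)$. Its error $e=x-\hat x$ obeys
\begin{equation}\label{eq:err}
e_{t+1}=A_Le_t+B_Ld_t,
\end{equation}
where $A_L=A-LC$ is Schur and $B_L=[\,I\ \ {-L}\,]$. Given a matrix $G$ and a weight $W\succ0$, let $\gamma_L$ be its $\mathcal H_\infty$ norm, i.e., the least constant such that $|Ge|\le\gamma_L|d|_W$ when $e_0=0$. A pair $H\succ0$, $P\succ0$ \emph{matches} $L$ if
\begin{subequations}\label{eq:match}
\begin{align}
P&=A_LPA_L^\top+B_LHB_L^\top,\label{eq:matcha}\\
0&=A_LPC^\top+B_LH[\,0\ \ I\,]^\top .
\end{align}
\end{subequations}
These equations say that $L$ is the stationary Kalman gain, and $P$ the error covariance, for noise covariance $H$.

The true trajectory is known to satisfy $(x_r,d_r)\in\mathcal Z_r$, where the sets $\mathcal Z_r$ are closed and convex. At time $t$, MHE with window start $a$ solves
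\begin{subequations}\label{eq:mhe}
\begin{align}
\min_{\bar x,\bar d}\ \ &|\bar x_a-\hat x_a|_{P^{-1}}^2+\sum_{r=a}^{t-1}|\bar d_r|_{H^{-1}}^2\\
\mathrm{s.t.}\ \ &\bar x_{r+1}=A\bar x_r+Bu_r+\bar w_r,\quad y_r=C\bar x_r+\bar v_r,\\
&(\bar x_r,\bar d_r)\in\mathcal Z_r,\qquad r=a,\dots,t-1,
\end{align}
\end{subequations}
and returns $\hat x_t=\bar x_t$. The prior $\hat x_a$ is the estimate returned at time $a$ (the filtering prior). For a horizon $N=ms$ and a \emph{stride} $s$, with $m,s$ positive integers, we take
\begin{equation}\label{eq:start}
a=\max\{0,\ s\lceil t/s\rceil-N\}.
\end{equation}
The choice $s=1$ is the usual sliding window~\cite{Rao2001}, and $N=1$ is the one-step problem of~\cite{ZB}. Full-information estimation (FIE) uses $a=0$ at all times. If $(H,P)$ matches $L$ and no constraint is ever active, all these estimators coincide with the observer. Otherwise they may be much worse.

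\begin{Example}[Matching is not enough]\label{ex:bad}
Let $A=0\in\rr^{2\times2}$, $C=0\in\rr^{1\times2}$, $L=0$, $G=[\,1\ \ 0\,]$ and $W=\mathrm{diag}(1,\delta^2,1)$, so that $\gamma_L=1$. Minimizing the condition number, as in~\cite{ZB}, gives $H=I$, $P=I$. Impose the constraint $v=\delta(w^1+w^2)$, and let $e_0=0$, $d_0=(0,1/\delta,1)$ and $d_t=0$ for $t>0$. Then $|d|_W=\sqrt2$, while $|Ge_1|=1/(2\delta)$ for every horizon. The gain is unbounded as $\delta\to0$.
\end{Example}

\begin{Problem}[Price of constraints]
Find the worst-case factor by which the $\ell_2$ gain of a constrained least-squares design exceeds (a) the minimax gain, and (b) for the best matching weights, the gain $\gamma_L$ of the observer.
\end{Problem}

\section{Solution to the Finite-Horizon Problem}\label{sec:finite}
We begin with three lemmas on vectors in a real Hilbert space. A sequence $\alpha_1,\dots,\alpha_n$ is \emph{dominated} by $p\in\rr^n_{\ge0}$ if
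\[
\Big|\sum_{r\in I}\alpha_r\Big|^2\le\sum_{r\in I}p_r^2\quad\text{for every interval }I\subseteq\{1,\dots,n\}.
\]
This property replaces orthogonality. Indeed, let $\omega^t$ be the points of least norm in a decreasing family of closed convex sets. Every $\xi$ in the $t$-th set satisfies $\ip{\omega^t}{\xi-\omega^t}\ge0$, that is,
\begin{equation}\label{eq:nested}
|\xi-\omega^t|^2\le|\xi|^2-|\omega^t|^2 .
\end{equation}
Hence, with $\omega^0=0$, the increments $\omega^t-\omega^{t-1}$ are dominated by $p_t=(|\omega^t|^2-|\omega^{t-1}|^2)^{1/2}$.

Let $\Lambda\in\rr^{n\times n}$ have ones on and below the diagonal and zeros above it, and let $D_p=\mathrm{diag}(p)$. Set $\tau_0=0$ and
\[
\tau_n:=\max_{|p|=|q|=1}\|D_q\Lambda D_p\|_* .
\]
This is the norm of triangular truncation, whose growth is well known~\cite{Angelos1992,Mathias1993}. We only need
\begin{equation}\label{eq:tau}
\frac{\ln n}{\pi}\le\tau_n\le\frac{\ln n}{\pi}+\frac43 .
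\end{equation}
For the lower bound, take $p=q$ constant and use that the singular values of $\Lambda$ are $1/(2\sin\frac{(2j-1)\pi}{4n+2})$, $j=1,\dots,n$. For the upper bound, $\Lambda$ is the square of the triangular Toeplitz matrix with coefficients $c_j=4^{-j}\binom{2j}{j}$. Bounding the two factors in Frobenius norm gives $\tau_n\le\sum_{j<n}c_j^2$, and $c_j^2\le1/(\pi j)$ for $j\ge1$.

For orthogonal sequences, the next inequality is a restatement of the definition of $\tau_n$, so its constant is optimal. For dominated sequences, bisection as in~\cite{Moricz1976} gives the order $\ln n$ but not the constant.

\begin{Lemma}\label{lem:young}
If $\alpha_1,\dots,\alpha_n$ is dominated by $p$ and $\beta_1,\dots,\beta_n$ is dominated by $q$, then
\[
\sum_{r\le t}\ip{\alpha_r}{\beta_t}\le\tau_n|p||q| .
\]
\end{Lemma}
\begin{proof}
By increasing $p,q$ slightly, we may assume that their entries are positive. Let $X=D_q\Lambda D_p$, $\alpha_r'=\alpha_r/p_r$ and $\beta_t'=\beta_t/q_t$. The sum equals $\sum_{t,r}X_{tr}\ip{\alpha_r'}{\beta_t'}$. By the singular value decomposition of $X$ and the Cauchy--Schwarz inequality, it is at most $\sqrt{\mathcal A\mathcal B}$, where
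\begin{align*}
\mathcal A&=\textstyle\sum_{r,t}[(X^\top X)^{1/2}]_{rt}\ip{\alpha_r'}{\alpha_t'},\\
\mathcal B&=\textstyle\sum_{r,t}[(XX^\top)^{1/2}]_{rt}\ip{\beta_r'}{\beta_t'}.
\end{align*}
We show that $\mathcal A\le\|X\|_*$. Reversing the order of the indices turns $\Lambda^\top$ into $\Lambda$, so the same argument bounds $\mathcal B$.

Let $J=(XX^\top)^{-1}$. Then $D_qJD_q=\Lambda^{-\top}D_p^{-2}\Lambda^{-1}$ is the matrix of the form $\sum_r(\eta_r-\eta_{r-1})^2/p_r^2$, with $\eta_0=0$. Hence $J$ has nonpositive off-diagonal entries and $Jq\ge0$ entrywise. Both properties pass to $J^{1/2}$ by a standard argument for M-matrices. Namely, $S=I-J/\|J\|$ has nonnegative entries and satisfies $Sq\le q$, and
\[
J^{1/2}=\|J\|^{1/2}\Big(I-\sum_{j\ge1}b_jS^j\Big),
\]
where the Taylor coefficients $b_j$ of $1-\sqrt{1-x}$ are positive and sum to one.

The symmetric matrix $V=D_qJ^{1/2}D_q$ therefore has nonpositive off-diagonal entries and nonnegative row sums. It is thus a nonnegative combination of the matrices $\ee_t\ee_t^\top$ and $(\ee_t-\ee_r)(\ee_t-\ee_r)^\top$, $r<t$, where $\ee_t$ are the coordinate vectors. The vectors $\Lambda^\top\ee_t$ and $\Lambda^\top(\ee_t-\ee_r)$ are indicators of intervals. Writing $p_I$ for $p$ with the entries outside $I$ set to zero, we obtain
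\[
(X^\top X)^{1/2}=X^\top J^{1/2}X=D_p\Lambda^\top V\Lambda D_p=\sum_I\lambda_Ip_Ip_I^\top
\]
with $\lambda_I\ge0$. Consequently,
\[
\mathcal A=\sum_I\lambda_I\Big|\sum_{r\in I}\alpha_r\Big|^2\le\sum_I\lambda_I|p_I|^2=\|X\|_* .\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:forms}
Let $Q_1,\dots,Q_n\succeq0$ with $\sum_tQ_t\preceq I$, and let $\xi^t=\alpha_1+\dots+\alpha_t$ with $\alpha$ dominated by $p$. Then $\sum_t|\xi^t|_{Q_t}^2\le\tau_n^2|p|^2$.
\end{Lemma}
\begin{proof}
Set $\beta_t=Q_t\xi^t$ and $q_t=|\xi^t|_{Q_t}$. For every unit vector $\eta$,
\[
\sum_{t\in I}\ip{\eta}{\beta_t}\le\sum_{t\in I}|\eta|_{Q_t}q_t\le\Big(\sum_{t\in I}q_t^2\Big)^{1/2},
\]
so $\beta$ is dominated by $q$. Lemma~\ref{lem:young} gives $|q|^2=\sum_t\ip{\xi^t}{\beta_t}\le\tau_n|p||q|$.
\end{proof}

The third lemma describes repeated planning. In its applications, $z^t$ is the output planned at time $t$, and $\beta_t$ is the change in the forecast caused by new data.

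\begin{Lemma}\label{lem:plan}
There are universal constants $\kappa_n$ with
\begin{equation}\label{eq:kappa}
\kappa_n\le1+\tfrac12\lceil\log_2n\rceil,\qquad\kappa_n\le\frac{\ln n}{\pi}+O(\sqrt{\ln n}),
\end{equation}
and the following property. Let $\beta_1,\dots,\beta_n$ be dominated by $q$, write $\beta_{(t,r]}=\beta_{t+1}+\dots+\beta_r$, and let $z^0,\dots,z^n$ satisfy
\begin{subequations}\label{eq:vi}
\begin{align}
\ip{z^t}{z^t-z^{t-1}-\beta_t}&\le0,&&1\le t\le n,\label{eq:via}\\
\ip{z^t}{z^r-z^t-\beta_{(t,r]}}&\ge0,&&0\le t<r\le n.\label{eq:vib}
\end{align}
\end{subequations}
Then
\begin{equation}\label{eq:plan}
|z^n-z^0|^2\le|z^n|^2-|z^0|^2-2\ip{z^0}{\beta_{(0,n]}}\le\kappa_n^2|q|^2 .
\end{equation}
\end{Lemma}
\begin{proof}
Define
\[
\mathcal D(t,r)=\sum_{i=t+1}^r\big(2\ip{z^i-z^t}{\beta_i}-|z^i-z^{i-1}|^2\big).
\]
By~\eqref{eq:via}, $|z^i|^2-|z^{i-1}|^2\le2\ip{z^i}{\beta_i}-|z^i-z^{i-1}|^2$. Summing over $i$ and using~\eqref{eq:vib}, we get
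\begin{equation}\label{eq:D}
|z^r-z^t|^2\le|z^r|^2-|z^t|^2-2\ip{z^t}{\beta_{(t,r]}}\le\mathcal D(t,r).
\end{equation}
Let $\kappa_n\in[0,\infty]$ be the least constant such that $\mathcal D(t,r)\le\kappa_n^2\sum_{t<i\le r}q_i^2$ whenever $r-t\le n$, for all sequences satisfying the hypotheses. Then~\eqref{eq:plan} holds, $\kappa_n$ is nondecreasing, and $\kappa_1\le1$.

Split an interval $(t,r]$ of length at most $kn$ into $k$ possibly empty pieces $I_j=(t_{j-1},t_j]$ of length at most $n$, and set $\mu_j^2=\sum_{i\in I_j}q_i^2$. Then
\[
\mathcal D(t,r)=\sum_j\mathcal D(t_{j-1},t_j)+2\sum_{i<j}\ip{z^{t_i}-z^{t_{i-1}}}{\beta_{I_j}} .
\]
The first sum is at most $\kappa_n^2|\mu|^2$. For $k=2$, \eqref{eq:D} bounds the last term by $2\kappa_n\mu_1\mu_2\le\kappa_n|\mu|^2$. Hence $\kappa_{2n}\le\kappa_n+\frac12$, which proves the first bound in~\eqref{eq:kappa}.

For general $k$, \eqref{eq:D} shows that the increments $z^{t_i}-z^{t_{i-1}}$ are dominated by $\kappa_{kn}\mu$, while the $\beta_{I_j}$ are dominated by $\mu$. Lemma~\ref{lem:young} gives $\kappa_{kn}^2\le\kappa_n^2+2\tau_{k-1}\kappa_{kn}$, so that
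\[
\kappa_{kn}\le\tau_{k-1}+(\tau_{k-1}^2+\kappa_n^2)^{1/2}.
\]
Apply this with $k=2,4,8,\dots$ in turn. With $n_j=2^{j(j+1)/2}$ and $\sigma_j=\frac43+\frac{j\ln2}{\pi}$, we find $\kappa_{n_j}\le\chi_j$, where $\chi_0=1$ and $\chi_j=\sigma_j+(\sigma_j^2+\chi_{j-1}^2)^{1/2}$. Now
\[
\sigma_j\le\chi_j-\chi_{j-1}\le\sigma_j+\sigma_j^2/(2\chi_{j-1}).
\]
By the left inequality, $\chi_j$ grows at least quadratically, so the last term is bounded. Therefore $\chi_j=\pi^{-1}\ln n_j+O(j)$. The least $j$ with $n_j\ge n$ satisfies $j=O(\sqrt{\ln n})$ and $\ln n_j\le\ln n+j\ln2$, which proves the second bound.
\end{proof}

\subsubsection*{Least Squares versus Minimax}
Consider a linear, possibly time-varying and unstable, system with inputs $u=(u_1,\dots,u_T)$. Collect the initial error and all disturbances in a finite-dimensional vector $\omega$, normed by the weights of the estimator. Write the total quadratic cost as $|z|^2$, where
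\[
z=M\omega+Fu
\]
and $F$ is injective, as it is for positive-definite stage costs. Once the effect of past inputs is subtracted, the data available for choosing $u_t$ are $R_t\omega$. The kernels $\NN_t=\ker R_t$ decrease with $t$, and $\NN_0$ denotes the whole space. At time $t$ it is also known that $\omega\in\Omega_t$, where $\Omega_1\supseteq\dots\supseteq\Omega_T=:\Omega$ are closed and convex. The input sequence must lie in a closed convex set $\U\ni0$, which may encode amplitude, rate or energy limits.

The \emph{least-squares policy} computes
\begin{subequations}\label{eq:ce}
\begin{align}
\omega^t&=\arg\min\{|\xi|:\ \xi\in\Omega_t,\ R_t\xi=R_t\omega\},\\
u^t&=\arg\min\{|M\omega^t+F\bar u|:\ \bar u\in\U,\ \bar u_r=u_r\ \forall r<t\},\label{eq:ceb}
\end{align}
\end{subequations}
and applies $u_t=u_t^t$. This is FIE followed by nominal MPC. Pure estimation is the case in which $F=-I$ and $u$ is unconstrained. Let $\gamma_\star$ be the infimum of all $g$ for which some policy $u_t=\varphi_t(R_t\omega)$, linear or not, achieves $u\in\U$ and $|z|\le g|\omega|$ for all $\omega\in\Omega$.

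Let $\LL$ be the largest subspace with $\U+\LL=\U$, and let $\LL_t$ consist of the elements of $\LL$ which vanish before time $t$. Let $\Pi_t$ be the orthogonal projection onto $\OO_t=(F\LL_t)^\perp$, and define
\[
\gamma_0:=\max_{1\le t\le T+1}\big\|\Pi_tM|_{\NN_{t-1}}\big\|\le\|M\| .
\]

\begin{Theorem}\label{thm:finite}
The least-squares policy satisfies
\[
|z|\le\kappa_{T+1}\gamma_0|\omega|\qquad\text{for all }\omega\in\Omega .
\]
Moreover, $\gamma_0\le\gamma_\star$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\Omega$ is the whole space and $\U$ lies within a bounded distance of $\LL$, e.g., $\U$ is bounded or $\U=-\U$;
\item[(ii)] $\U$ is a subspace and $0$ is an interior point of $\Omega$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Set $\omega^0=0$, $u^0=0$, $\omega^{T+1}=\omega$, $u^{T+1}=u^T$ and $z^t=M\omega^t+Fu^t$. Then $z^0=0$ and $z^{T+1}=z$. For $1\le t\le T$ and $r\ge t-1$, the plan $u^r$ is feasible in~\eqref{eq:ceb} at time $t$. Optimality of $u^t$ gives
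\begin{equation}\label{eq:opt}
\ip{z^t}{F(u^r-u^t)}\ge0,\qquad r\ge t-1,
\end{equation}
which also holds trivially for $t=0$ and $t=T+1$. This is~\eqref{eq:vi} with $\beta_t=M(\omega^t-\omega^{t-1})$. Since $u^t+\LL_t$ is feasible, we also have $z^t\in\OO_t$. Finally, $\omega^t-\omega^{t-1}\in\NN_{t-1}$.

The spaces $\OO_t$ increase and the spaces $\NN_t$ decrease. For two such chains, Arveson's distance formula~\cite{Arveson1975,Parrott1978} states that there is a matrix $\tilde M$ with $\|\tilde M\|=\gamma_0$ and $\Pi_t\tilde M=\Pi_tM$ on $\NN_{t-1}$ for all $t$. In~\eqref{eq:vi}, $\beta_r$ is only paired with vectors $z^t$, $t\le r$, and these lie in $\OO_r$. Hence~\eqref{eq:vi} also holds with $\beta_t=\tilde M(\omega^t-\omega^{t-1})$. By~\eqref{eq:nested}, this sequence is dominated by a vector of norm $\gamma_0|\omega|$. Lemma~\ref{lem:plan} proves the first claim.

Now let a policy have gain $g$, and denote its input sequence by $u(\omega)$. Then $Fu(0)=0$, so $u(0)=0$. For $\xi\in\NN_{t-1}$ and $\lambda>0$, the data generated by $\lambda\xi$ and by $0$ agree before time $t$. Hence $u(\lambda\xi)$ vanishes before $t$. On such inputs, the distances to $\LL$ and to $\LL_t$ are seminorms with the same kernel, so they are equivalent. In case (i), $\Pi_tFu(\lambda\xi)$ is therefore bounded, and
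\[
\lambda|\Pi_tM\xi|\le g\lambda|\xi|+O(1).
\]
Letting $\lambda\to\infty$ gives $\gamma_0\le g$. In case (ii), $u(\lambda\xi)\in\LL_t$, the remainder is zero, and any small $\lambda$ gives the same conclusion.
\end{proof}

By~\eqref{eq:kappa}, over $1000$ steps the factor is at most $6$, regardless of the plant and of the conditioning of the weights.

\section{Matched MPC on the Infinite Horizon}\label{sec:mpc}
For a stable plant, the duration $T$ can be replaced by the length of the plant's memory. Let $A$ be Schur, and let $\U\ni0$ be a closed convex set of square-summable input sequences $(u_0,u_1,\dots)$. We treat two settings together.

\paragraph*{State feedback} Here $x_0=0$ and $w_t=E\omega_t$ for a given matrix $E$. We let $\omega^t$ be the sequence $\omega$ with its entries from time $t$ on set to zero.

\paragraph*{Output feedback} Here $\omega=(x_0,d)$ and $|\omega|^2=|x_0|^2_{P^{-1}}+|d|^2_{H^{-1}}$, for any $H,P\succ0$. We let $\omega^t$ be the minimizer of the constrained FIE problem~\eqref{eq:mhe} with $\hat x_0=0$, extended by zeros.

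At time $t$, matched MPC minimizes the infinite sum of~\eqref{eq:cost} along the disturbance-free prediction from $x_t$ or $\hat x_t$. It does so over the sequences in $\U$ which extend the inputs already applied. Write the deviation from the baseline law as
\[
z=\Gamma^{1/2}(u+Kx)=M\omega+Fu .
\]
The operators $M$ and $F$ are bounded and causal, and $F$ has a bounded inverse because $A-BK$ is Schur. The MPC problem is then~\eqref{eq:ceb}, and it has a unique solution $u^t$.

Let $\Theta_t$ set the entries of a sequence before time $t$ to zero. We call an integer $h\ge1$ a \emph{half-life} of $M$ if
\[
|\Theta_{t+jh}M\xi|\le2^{-j}\|M\||\xi|
\]
for all $t,j\ge0$ and all $\xi$ containing no disturbance from time $t$ on. A half-life exists because $A$ is Schur.

\begin{Theorem}\label{thm:mpc}
Let $A$ and $A-BK$ be Schur, and let $h$ be a half-life of $M$. In both settings, infinite-horizon matched MPC satisfies
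\[
|u+Kx|_\Gamma\le(\kappa_h+4)\|M\||\omega| .
\]
If the inputs in $\U$ are uniformly bounded in amplitude and $\omega$ is unrestricted, no controller achieves a gain below $\|M\|$.
\end{Theorem}
\begin{proof}
The case $M=0$ is trivial, so we scale $\Gamma$ to have $\|M\|=1$. Write $\kappa=\kappa_h$ and
\begin{align*}
\mu_j^2&=|\omega^{(j+1)h}|^2-|\omega^{jh}|^2,\\
b_j&=\Theta_{jh}M(\omega^{(j+1)h}-\omega^{jh}).
\end{align*}
In both settings, \eqref{eq:nested} holds for $\xi=\omega^r$, $r\ge t$, and $|\mu|\le|\omega|$. For $jh\le t\le(j+1)h$ define
\[
z^t=Fu^t+\sum_{i<j}b_i+\Theta_{jh}M(\omega^t-\omega^{jh}).
\]
This sequence agrees with $M\omega^t+Fu^t$ from time $t$ on, while $F(u^r-u^t)$ vanishes before $t$ if $r\ge t-1$. Hence~\eqref{eq:opt} holds, and Lemma~\ref{lem:plan} applies on each block with $\beta_t=\Theta_{jh}M(\omega^t-\omega^{t-1})$. For $Y_j=z^{jh}$ it gives
\begin{align*}
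|Y_{j+1}-Y_j|&\le\kappa\mu_j,\\
|Y_{j+1}|^2-|Y_j|^2&\le2\ip{Y_j}{b_j}+\kappa^2\mu_j^2 .
\end{align*}
Sum the second inequality over $j<n$. Use $Y_0=0$ and $Y_j=Y_n-\sum_{j\le i<n}(Y_{i+1}-Y_i)$, and note that $Y_{i+1}-Y_i$ vanishes before time $ih$. With $b=\sum_{j<n}b_j$, we obtain
\[
|Y_n-b|^2\le|b|^2+\kappa^2|\mu|^2+2\kappa\sum_{j\le i}\mu_i|\Theta_{ih}b_j| .
\]
By the definition of $h$, $|\Theta_{ih}b_j|\le c_{i-j}\mu_j$, where $c_0=1$ and $c_l=2^{1-l}$ for $l\ge1$. These coefficients sum to $3$, so the double sum is at most $3|\mu|^2$. The restriction of $b$ to the times $[ih,(i+1)h)$ has norm at most $\sum_{j\le i}c_{i-j}\mu_j$, so $|b|\le3|\mu|$. Since $Y_n-b=Fu^{nh}$, we conclude that
\[
|Fu^{nh}|\le(\kappa+3)|\omega| .
\]
The sequences $Fu$ and $Fu^{nh}$ agree before time $nh$. Letting $n\to\infty$ and adding $|M\omega|\le|\omega|$ proves the bound.

For the last claim, replace $\omega$ by $\lambda\omega$ and let $\lambda\to\infty$. On each finite time interval, $Fu$ remains bounded.
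\end{proof}

\begin{Remark}
The closed loop obeys $x_{t+1}=(A-BK)x_t+B\Gamma^{-1/2}z_t+w_t$. Every linear performance signal is therefore the response of the baseline loop plus a stable filter applied to $z$. Theorem~\ref{thm:mpc} bounds its gain using linear-system quantities only.
\end{Remark}

\section{Matched Observers and Moving Horizon Estimation}\label{sec:mhe}
So far, disturbances were measured by the weights of the estimator. Matching weights need not resemble $W$, which is what goes wrong in Example~\ref{ex:bad}. We now use the freedom left by~\eqref{eq:match} to tie them to the $\mathcal H_\infty$ bound.

\begin{Lemma}\label{lem:tuning}
For every $\gamma>\gamma_L$ there is a pair $(H,P)$ which matches $L$ and satisfies, for all vectors $e$ and $d$,
\begin{subequations}\label{eq:tuning}
\begin{align}
|A_Le+B_Ld|_{P^{-1}}^2+|Ge|^2&\le|e|_{P^{-1}}^2+\gamma^2|d|_W^2,\label{eq:brl}\\
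H^{-1}&\preceq\gamma^2W.\label{eq:HW}
\end{align}
\end{subequations}
\end{Lemma}
\begin{proof}
The strict bounded real lemma~\cite{Boyd1994} provides $P\succ0$ for which~\eqref{eq:brl} is strict unless $(e,d)=0$. In particular, $P^{-1/2}[\,A_LP^{1/2}\ \ \gamma^{-1}B_LW^{-1/2}\,]$ has norm below one. Hence
\[
Q:=P-A_LPA_L^\top\succ\gamma^{-2}B_LW^{-1}B_L^\top,
\]
which implies $B_L^\top Q^{-1}B_L\prec\gamma^2W$. Define $H$ by
\[
\begin{bmatrix}I&-L\\0&I\end{bmatrix}H\begin{bmatrix}I&-L\\0&I\end{bmatrix}^{\top}=\begin{bmatrix}Q&-A_LPC^\top\\-CPA_L^\top&\lambda I\end{bmatrix}.
\]
Then~\eqref{eq:match} holds for every $\lambda$. For large $\lambda$ we have $H\succ0$, and $H^{-1}\to B_L^\top Q^{-1}B_L$ as $\lambda\to\infty$. This gives~\eqref{eq:HW}.
\end{proof}

\begin{Remark}
Conditions~\eqref{eq:tuning} are equivalent to $H\succeq\gamma^{-2}W^{-1}$ and
\[
\begin{bmatrix}A_L\\G\end{bmatrix}P\begin{bmatrix}A_L\\G\end{bmatrix}^{\top}\preceq\begin{bmatrix}P-\gamma^{-2}B_LW^{-1}B_L^\top&0\\0&I\end{bmatrix}.
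\]
Together with~\eqref{eq:match}, these are LMIs in $(H,P)$. The tuning thus remains a single offline semidefinite program, which involves neither the constraints nor the horizon.
\end{Remark}

\begin{Theorem}\label{thm:mhe}
Let $(H,P)$ match $L$ and satisfy~\eqref{eq:tuning}. Consider any closed convex sets $\mathcal Z_r$ and any trajectory satisfying these constraints, and set $\mathcal E^2=|e_0|_{P^{-1}}^2+\gamma^2|d|_W^2$.
\begin{enumerate}
\item[(i)] MHE with horizon $N=ms$ and stride $s$ satisfies
\[
|Ge|\le\sqrt m\,(\sqrt2+\tau_{s-1})\,\mathcal E .
\]
\item[(ii)] If $h\ge1$ and $\|P^{-1/2}A_L^hP^{1/2}\|\le\frac12$, FIE satisfies
\[
|Ge|\le(3+\tau_{h-1})\,\mathcal E .
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
We first analyze the windows which share a start $a$ and end no later than some $b>a$. Let $\omega=(e_a,d_a,\dots,d_{b-1})$, normed by the weights $P^{-1}$ and $H^{-1}$. By~\eqref{eq:HW},
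\[
|\omega|^2\le\Sigma:=|e_a|_{P^{-1}}^2+\gamma^2\sum_{r=a}^{b-1}|d_r|_W^2 .
\]
For $a<t\le b$, let $\omega^t=(\bar x_a-\hat x_a,\bar d_a,\dots,\bar d_{t-1},0,\dots,0)$ represent the solution of~\eqref{eq:mhe} with start $a$, and let $\omega^a=0$. These are the least-norm points of decreasing closed convex sets containing $\omega$, so~\eqref{eq:nested} applies.

For a vector $\xi$ of the same format as $\omega$, let $\Phi_t\xi$ be the state at time $t$ of~\eqref{eq:err} with the initial state and disturbances listed in $\xi$. The difference of two trajectories of~\eqref{eq:sys} with equal inputs and outputs obeys~\eqref{eq:err}. Hence, if $t=a$ or the window at time $t$ starts at $a$,
\begin{equation}\label{eq:split}
e_t=\Phi_t\omega-\Phi_t\omega^t .
\end{equation}
Summing~\eqref{eq:brl} gives
\begin{equation}\label{eq:lin}
|\Phi_b\omega|_{P^{-1}}^2+\sum_{t=a}^{b-1}|G\Phi_t\omega|^2\le\Sigma .
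\end{equation}
Let $\xi_t$ be the disturbance entry of $\xi$ at time $t$. For $a\le t<b$, define the quadratic form
\[
Q_t(\xi)=|\Phi_t\xi|_{P^{-1}}^2+|\xi_t|_{H^{-1}}^2-|\Phi_{t+1}\xi|_{P^{-1}}^2 .
\]
It is nonnegative, because $P^{-1/2}[\,A_LP^{1/2}\ \ B_LH^{1/2}\,]$ has norm one by~\eqref{eq:matcha}. These forms sum to $|\xi|^2-|\Phi_b\xi|_{P^{-1}}^2$. They therefore satisfy the hypothesis of Lemma~\ref{lem:forms}, and $|\Phi_t\xi|_{P^{-1}}\le|\xi|$ for all $t$. Moreover, \eqref{eq:brl} implies
\begin{equation}\label{eq:GQ}
|G\Phi_t\xi|^2\le Q_t(\xi)\qquad\text{if }\xi_t=0 .
\end{equation}

(i) Let $b$ be a positive multiple of $s$ and $a$ its window start~\eqref{eq:start}. All windows ending in $(b-s,b]$ start at $a$. Set $\Delta=\Sigma-|e_b|_{P^{-1}}^2$. We bound both terms of~\eqref{eq:split} by means of $\Delta$.

Since $\ip{\omega^b}{\omega-\omega^b}\ge0$, we have $|\omega-2\omega^b|\le|\omega|$. Writing $e_b=\frac12\Phi_b\omega+\frac12\Phi_b(\omega-2\omega^b)$, we get $|e_b|_{P^{-1}}^2\le\frac12|\Phi_b\omega|_{P^{-1}}^2+\frac12\Sigma$. With~\eqref{eq:lin}, this yields
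\[
\sum_{t=a}^{b-1}|G\Phi_t\omega|^2\le2\Delta .
\]
Next, $|e_b|_{P^{-1}}^2\le|\omega-\omega^b|^2\le\Sigma-|\omega^b|^2$, so $|\omega^b|^2\le\Delta$. The entry of $\omega^t$ at time $t$ is zero. Hence~\eqref{eq:GQ}, \eqref{eq:nested} and Lemma~\ref{lem:forms} give
\[
\sum_{b-s<t<b}|G\Phi_t\omega^t|^2\le\tau_{s-1}^2\Delta .
\]
By the triangle inequality,
\begin{equation}\label{eq:block}
|Ge_a|^2+\sum_{b-s<t<b}|Ge_t|^2\le(\sqrt2+\tau_{s-1})^2\Delta .
\end{equation}
For $i=1,\dots,m$, consider the chain of times $0$, $is$, $is+N$, $is+2N,\dots$, and apply~\eqref{eq:block} to each consecutive pair $(a,b)$. Along one chain, the quantities $\Delta$ telescope to at most $\mathcal E^2$. Every time $t\ge0$ appears on the left of~\eqref{eq:block} for some chain. Summing over the $m$ chains proves (i).

(ii) Take $a=0$ and $b$ any multiple of $h$, so that $\Sigma\le\mathcal E^2$. Set $\eta_j=\Phi_{jh}\omega^{jh}$ and $\mu_j^2=|\omega^{(j+1)h}|^2-|\omega^{jh}|^2$. Then $|\mu|\le\mathcal E$. For $jh\le t<(j+1)h$,
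\[
Ge_t=G\Phi_t\omega-G\Phi_t(\omega^t-\omega^{jh})-GA_L^{t-jh}\eta_j .
\]
The first term has $\ell_2$ norm at most $\mathcal E$ by~\eqref{eq:lin}. On block $j$, the second has norm at most $\tau_{h-1}\mu_j$ by~\eqref{eq:GQ} and Lemma~\ref{lem:forms}. On the same block, the third has norm at most $|\eta_j|_{P^{-1}}$ by~\eqref{eq:brl}. Finally, $\eta_0=0$ and
\[
\eta_{j+1}=A_L^h\eta_j+\Phi_{(j+1)h}(\omega^{(j+1)h}-\omega^{jh}).
\]
Thus $|\eta_{j+1}|_{P^{-1}}\le\frac12|\eta_j|_{P^{-1}}+\mu_j$, which gives $|\eta|_{P^{-1}}\le2|\mu|$. Adding the three bounds and letting $b\to\infty$ proves (ii).
\end{proof}

\begin{Remark}
With $s=N/2$, every window after the initial phase contains more than $N/2$ samples, and the factor is logarithmic in $N$. The optimization problems are no larger than those of the sliding window. Only the time at which old data are discarded changes.
\end{Remark}

\begin{Remark}
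The loss is due to the least-squares structure. One can also run the observer without constraints and project $G\hat x_t$ onto the closure of the set of values consistent with the data, cf.~\cite{Simon2010}. This never increases the error, but it does not feed the constraint information back into the recursion.
\end{Remark}

\section{Worst-Case Examples}\label{sec:ex}
We now show that the orders obtained above cannot be improved. The dimension of the plants grows with the horizon or the half-life under consideration.

\subsubsection*{The Constant $1/\pi$}
We use the classical polynomials of Fej\'er~\cite{Zygmund}. For $n\ge2$, set
\[
f_n=0,\qquad f_{n\mp j}=\pm\frac1\pi\Big(\frac1j-\frac1n\Big),\quad1\le j<n .
\]
The filter with impulse response $f_1,\dots,f_{2n-1}$ has magnitude $\frac2\pi|\sum_{j<n}(1-\frac jn)\frac{\sin j\theta}{j}|$. The sum is a Fej\'er mean of the function $(\pi-\theta)/2$ on $(0,2\pi)$, so the filter has $\mathcal H_\infty$ norm at most one. Its first half has static gain
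\[
\phi_n:=\sum_{l\le n}f_l\ge\frac{\ln n-1}{\pi}.
\]

\begin{Example}[Estimation]\label{ex:est}
Consider the shift register $x^1_{t+1}=w_t^1$, $x^l_{t+1}=x_t^{l-1}+w_t^l$, $2\le l\le2n-1$. Let $y=x^n+v$, $Gx=\sum_lf_lx^l$ and $L=0$. Let $W$ be diagonal, with weight one on $w^1$. By taking the other weights large, we make $\gamma_L\le1+\varepsilon$ for any given $\varepsilon>0$. Impose $v=0$ and $w^l=0$ for $l\ge2$.

If the window contains at least $2n-1$ samples, the data determine $w^1_{t-l}$ for $n<l<2n$. The last $n$ disturbances do not affect the data, so they are estimated as zero for every $H$ and $P$. Hence $Ge_t=\sum_{l\le n}f_lw^1_{t-l}$. Suppose that the windows start at zero up to time $T\ge 2n$, and let $w_t^1=1$ for $0\le t<T$ and $w_t^1=0$ afterwards. Then
\begin{equation}\label{eq:fejer}
|Ge|\ge\phi_n\sqrt{1-2n/T}\,|d|_W .
\end{equation}
Since $A_L^{2n}=0$, letting $T\to\infty$ shows that, for all weights, FIE loses a factor $\pi^{-1}\ln h-O(1)$ with $h=2n$. Theorem~\ref{thm:mhe}(ii) is thus sharp up to an additive constant.

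For $n=\lceil T/\ln T\rceil$, the factor in~\eqref{eq:fejer} is $\pi^{-1}\ln T-O(\ln\ln T)$. Taking $\omega=w^1$ and letting $u_t$ be the estimate of $Gx_t$, we obtain an instance of Theorem~\ref{thm:finite} with $\gamma_\star\le1$. The constant $1/\pi$ in that theorem is therefore optimal.
\end{Example}

\begin{Example}[Control]
In the state-feedback setting, let $\omega_t$ be scalar and $u=(u^1,u^2)$. Let the state store the last $2n-1$ values of $\omega$ and the last $n$ values of $u^1$. Choose $\Gamma=I$, and choose $K$ such that
\[
z_t=\Big(u_t^1,\ \ u_t^2+\varepsilon^{-1}u^1_{t-n}+\sum_lf_l\omega_{t-l}\Big).
\]
Then $A-BK=A$ is nilpotent, $\|M\|\le1$, and $h=2n$ is a half-life. Impose $|u_t^1|\le1$ and $u_t^2=0$. The MPC problem decouples over time, and for small $\omega$ its first move is
\[
u_t^1=-\frac{\varepsilon}{1+\varepsilon^2}\sum_{l>n}f_l\omega_{t+n-l}.
\]
As $\varepsilon\to0$, the second component of $z_t$ tends to $\sum_{l\le n}f_l\omega_{t-l}$. The factor in Theorem~\ref{thm:mpc} must therefore be at least $\phi_n=\pi^{-1}\ln h-O(1)$.
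\end{Example}

\subsubsection*{Sliding Windows}
Define the price of constraints for MHE as
\[
\rho(N,s):=\sup_{A,C,L,G,W}\ \inf_{H,P}\ \sup_{\mathcal Z,\,x,\,d}\ \frac{|Ge|}{\gamma_L|d|_W}.
\]
The first supremum is over stable observers with $\gamma_L>0$, and the infimum is over all pairs matching $L$. The last supremum is over closed convex constraints and over the trajectories which satisfy them, with $e_0=0$ and $0<|d|_W<\infty$.

\begin{Theorem}\label{thm:lower}
For $N=ms$,
\[
\sqrt{m-1}\,\max\{\tau_s-1,\tfrac12\}\le\rho(N,s)\le\sqrt m\,(\sqrt2+\tau_{s-1}).
\]
This lower bound holds even if the constraint set is required to be a time-invariant polytope with the origin in its interior. Furthermore, $\rho(N,N)\ge\pi^{-1}\ln N-O(\ln\ln N)$. In particular, $\rho(N,s)$ lies between two universal positive multiples of $\sqrt{N/s}\,\ln(s+1)$.
\end{Theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:tuning} and Theorem~\ref{thm:mhe}. The bound on $\rho(N,N)$ is Example~\ref{ex:est} with $T=N$, and $\rho\ge1$ is seen by omitting the constraints. It remains to prove the first lower bound for $m\ge2$. The idea is that, each time the window advances, a constraint is forgotten and the estimator misreads the same past disturbance in a new way.

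\emph{The plant.} We count time from $-N$, with $x_{-N}=\hat x_{-N}=0$. The state is $x=(c,g)$. The part $c\in\rr^{2s-1}$ is a shift register, $c^1_{t+1}=\nu_t$ and $c^l_{t+1}=c_t^{l-1}+w_t^l$ for $l\ge2$. The part $g=(g^2,\dots,g^m)$ obeys $g_{t+1}=w_t^g$. The process noise consists of $\nu$, the $w^l$ and $w^g$. The output is $y=v\in\rr^2$, and we take $L=0$ and $Gx=c^s$. Let $W$ be diagonal, with weight one on $\nu,w^g,v$. Large weights on the $w^l$ make $\gamma_L$ arbitrarily close to one.

Fix any matching pair $(H,P)$. Since $C=0$ and $L=0$, \eqref{eq:match} forces $H$ to have no cross term between $w$ and $v$. The true process noise is $\nu_0=1$ and zero otherwise.

\emph{The constraints.} Fix $\varepsilon>0$ and subspaces $\mathcal S_1\supseteq\dots\supseteq\mathcal S_s$ of $\rr\times\rr^s$. For the stages $-N\le r<N$, and for $j=2,\dots,m$ and $i=1,\dots,s$, impose:
\begin{enumerate}
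\item at every stage, $w^l=0$ for $l\ge2$, and $w^g=g$;
\item at stage $js-N-1$, $g^j=0$;
\item at stage $0$, $\nu_0+(g^2+\dots+g^m)/\varepsilon=1$;
\item at stage $(j-1)s+i-1$, $g^l=0$ for $l<j$, and
\[
\big(g^j/\varepsilon,\ \nu_{(j-2)s+1},\dots,\nu_{(j-1)s}\big)\in\mathcal S_i .
\]
\end{enumerate}
In 4), past values of $\nu$ are read from the register. Each stage therefore carries an affine constraint on $(x_r,w_r)$, and the true trajectory satisfies all of them.

\emph{The estimates.} Windows ending at $t\le0$ contain only homogeneous constraints, so $\hat x_t=0$ for $t\le0$ by induction. The window ending at $t=(j-1)s+i$ starts at $a=js-N\le0$, so its prior is zero. Within it, $g$ is constant by 1). It contains 2) for all indices above $j$, but not for $j$. Together with 4), this leaves $g^j=:\varepsilon\theta$ as the only component of $g$ which may be nonzero, and 3) gives $\nu_0=1-\theta$.

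In the variables $(c_a,\nu,\theta)$, the feasible set is affine and independent of $\varepsilon$. Apart from the constant due to $v$, the cost tends as $\varepsilon\to0$ to $|(c_a,0)|_{P^{-1}}^2+\lambda\sum_r\nu_r^2$ for some $\lambda>0$. This quadratic is strictly convex on the feasible set, so the minimizers converge to its minimizer. For the latter, the vector in 4) is the orthogonal projection $(\theta_i,\xi^i)$ of $(1,0)$ onto $\mathcal S_i$. Since $Gx_t=0$ and $G\hat x_t$ is the estimate of $\nu_{t-s}$, summing over $i$ and $j$ yields
\begin{equation}\label{eq:energy}
\liminf_{\varepsilon\to0}|Ge|^2\ge(m-1)\sum_{i=1}^s(\xi_i^i)^2 .
\end{equation}

\emph{The subspaces.} If every $\mathcal S_i$ is the span of $(1,\ee_1)$, then $\xi_1^1=\frac12$. For the other bound, the definition of $\tau_s$ provides unit vectors $p,q$ and an orthonormal basis $o^1,\dots,o^s$ of $\rr^s$ with $\sum_{r\ge i}p_iq_ro_i^r=\tau_s$. Set $\zeta^i=\sum_{r\ge i}q_ro^r$. Then $\sum_i(\zeta_i^i)^2\ge\tau_s^2$, and $\zeta^i$ is the projection of the unit vector $\zeta^1$ onto the span of $o^i,\dots,o^s$. Let $\mathcal S_i$ be the image of this span under the isometry
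\[
\zeta\mapsto\big(\ip{\zeta^1}{\zeta},\ \zeta-\ip{\zeta^1}{\zeta}\zeta^1\big),
\]
which maps $\zeta^1$ to $(1,0)$. Then $\xi_i^i=\zeta_i^i-|\zeta^i|^2\zeta_i^1$, and the triangle inequality gives $(\sum_i(\xi_i^i)^2)^{1/2}\ge\tau_s-1$.

\emph{One fixed polytope.} For given $\varepsilon$, take a box containing the true values of $(x_r,w_r)$ and the optimal ones of all windows up to time $N$. Let $\mathcal X_r$ be its intersection with the constraint of stage $r$. Let $v_{-N},\dots,v_{N-1}$ be the vertices of a regular $2N$-gon of radius $\varepsilon$ centered at the origin, and use them as the true measurement noise. Let $\mathcal Z$ be the convex hull of the sets $\mathcal X_r\times\{v_r\}$ and of a cube around the origin whose $v$-projection lies in the interior of the polygon.

Since $v_r$ is a vertex, the slice of $\mathcal Z$ at $v=v_r$ is exactly $\mathcal X_r$. As $y=v$, the estimates up to time $N$ are unchanged. From time $N$ on, we let the true state and disturbance be zero, which is admissible. Now $|d|_W^2=1+2N\varepsilon^2$, and~\eqref{eq:energy} completes the proof.
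\end{proof}

\section{Conclusions}\label{sec:concl}
We have quantified how much worst-case performance is lost when a linear system is estimated or controlled by constrained least squares. Suitable matching weights carry the $\mathcal H_\infty$ bound of any stable observer over to MHE with a filtering prior, under arbitrary convex constraints. The worst-case factor is of order $\sqrt N$ for a sliding window and $\ln N$ for a window advanced by half its length, and no matching weights improve these orders. Under the hypotheses of Theorems~\ref{thm:finite} and~\ref{thm:mpc}, nominal MPC is minimax optimal up to a logarithm with sharp leading constant $1/\pi$. Hard state constraints in MPC, fixed finite prediction horizons, and other arrival costs are not covered by this analysis.

\begin{thebibliography}{99}
\bibitem{Mayne2006} D.~Q. Mayne, S.~V. Rakovi\'c, R.~B. Vinter, and E.~C. Kerrigan, ``Characterization of the solution to a constrained $H_\infty$ optimal control problem,'' \emph{Automatica}, vol.~42, 2006.
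\bibitem{Goulart2009} P.~J. Goulart, E.~C. Kerrigan, and T.~Alamo, ``Control of constrained discrete-time systems with bounded $\ell_2$ gain,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.
\bibitem{Tirado2018} J.~Garcia-Tirado, A.~Marquez-Ruiz, H.~Botero, and F.~Angulo, ``A new approach to constrained state estimation for discrete-time linear systems with unknown inputs,'' \emph{Int. J. Robust Nonlinear Control}, vol.~28, 2018.
\bibitem{DiCairano2010} S.~Di~Cairano and A.~Bemporad, ``Model predictive control tuning by controller matching,'' \emph{IEEE Trans. Autom. Control}, vol.~55, 2010.
\bibitem{Tran2015} Q.~N. Tran, L.~\"Ozkan, and A.~C. P.~M. Backx, ``Generalized predictive control tuning by controller matching,'' \emph{J. Process Control}, vol.~25, 2015.
\bibitem{ZB} M.~Zanon and A.~Bemporad, ``Constrained controller and observer design by inverse optimality,'' arXiv:2003.10166, 2020.
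\bibitem{Rao2001} C.~V. Rao, J.~B. Rawlings, and J.~H. Lee, ``Constrained linear state estimation---a moving horizon approach,'' \emph{Automatica}, vol.~37, 2001.
\bibitem{Gharbi} M.~Gharbi, B.~Gharesifard, and C.~Ebenbauer, ``Anytime proximity moving horizon estimation: Stability and regret,'' arXiv:2006.14303, 2020.
\bibitem{Schiller2023} J.~D. Schiller, S.~Muntwiler, J.~K\"ohler, M.~N. Zeilinger, and M.~A. M\"uller, ``A Lyapunov function for robust stability of moving horizon estimation,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{Grimm2004} G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel, ``Examples when nonlinear model predictive control is nonrobust,'' \emph{Automatica}, vol.~40, 2004.
\bibitem{Kohler2026} J.~K\"ohler, ``Certainty-equivalent adaptive MPC for uncertain nonlinear systems,'' arXiv:2603.17843, 2026.
\bibitem{Hassibi2001} B.~Hassibi and T.~Kailath, ``$H^\infty$ bounds for least-squares estimators,'' \emph{IEEE Trans. Autom. Control}, vol.~46, 2001.
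\bibitem{Kwapien1970} S.~Kwapie\'n and A.~Pe{\l}czy\'nski, ``The main triangle projection in matrix spaces and its applications,'' \emph{Studia Math.}, vol.~34, 1970.
\bibitem{Angelos1992} J.~R. Angelos, C.~C. Cowen, and S.~K. Narayan, ``Triangular truncation and finding the norm of a Hadamard multiplier,'' \emph{Linear Algebra Appl.}, vol.~170, 1992.
\bibitem{Mathias1993} R.~Mathias, ``The Hadamard operator norm of a circulant and applications,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~14, 1993.
\bibitem{Chobanyan2006} S.~Chobanyan, S.~Levental, and H.~Salehi, ``On the constant in Me\'nshov--Rademacher inequality,'' \emph{J. Inequal. Appl.}, art.~68969, 2006.
\bibitem{Moricz1976} F.~M\'oricz, ``Moment inequalities and the strong laws of large numbers,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~35, 1976.
\bibitem{Arveson1975} W.~Arveson, ``Interpolation problems in nest algebras,'' \emph{J. Funct. Anal.}, vol.~20, 1975.
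\bibitem{Parrott1978} S.~Parrott, ``On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem,'' \emph{J. Funct. Anal.}, vol.~30, 1978.
\bibitem{Boyd1994} S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\bibitem{Simon2010} D.~Simon, ``Kalman filtering with state constraints: A survey of linear and nonlinear algorithms,'' \emph{IET Control Theory Appl.}, vol.~4, 2010.
\bibitem{Zygmund} A.~Zygmund, \emph{Trigonometric Series}, 2nd~ed. Cambridge University Press, 1959.
\end{thebibliography}

\end{document}
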